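# Interpolation of Narrowband Graph Signals: Arithmetic Error Floors and the Critical Sampling Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Narrowband spectral kernels are used as a prior for filling in the missing entries of graph signals. We ask when a narrow band is by itself enough for this task, with no assumption on the eigenvectors of the graph. For graphs with integer weights and bounded degrees, the answer depends on the arithmetic of the center frequency $\mu$. Let each node be missing with probability $q$, and let the bandwidth $s$ and the noise level tend to zero. The worst-case normalized error vanishes unless $\mu$ is an algebraic number with all its conjugates in $[0,2]$. In that case it has a floor between $q^{2\deg\mu}$ and $q^{\deg\mu}$. For almost every $\mu$, we also show that the fraction of nodes that must be observed in the worst case is $(\log 1/s)^{-1/2+o(1)}$. Uniform random sampling succeeds above this rate. Below it, every sampling set and every estimator fail on graphs that we build from fast matrix multiplication.

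## I. Introduction

Measurements on a network are often incomplete, and their energy often lies in a few narrow regions of the graph spectrum. Kar, Turhan and Vural [1] model such signals with Gaussian spectral kernels, whose centers and widths are learnt and shared between graphs. The model is then used to estimate the signals at unobserved nodes.

The center of a kernel can be any frequency, and the same kernel is meant to serve on any graph. On a long cycle, a band of width $s$ around a point of $(0,2)$ holds a fraction of order $s$ of the eigenvalues, so one expects few samples to suffice. On a general graph, the eigenvectors in the band may be concentrated on a handful of nodes, all of which may be missing. The analysis in [1] sets this difficulty aside by assuming a bound on the gap between the errors at observed and unobserved nodes.

In this paper we ask: *at which center frequencies does a narrow band alone guarantee interpolation, and how many nodes must be observed?*

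We first show that, asymptotically, the only obstruction comes from eigenvectors that lie exactly at the center frequencies and vanish on the observed nodes. Nearby eigenvectors do no harm, however localized they are. We then bound the resulting error floor on both sides in terms of the algebraic degree of the center. Finally, at almost every center, we prove matching bounds of order $(\log 1/s)^{-1/2+o(1)}$ on the worst-case sampling rate.

Section II discusses related work. Sections III and IV give the model and the problem. Section V presents the results, Section VI gives examples, and Section VII concludes.

## II. Related Work

A band-limited signal can be recovered exactly when no nonzero signal in the band vanishes on the samples [2], [3]. Guarantees for uniform random sampling depend on the coherence of the eigenvectors in the band [4], and designed sampling can do better on irregular graphs [5]. Recent results for wavelet kernels rely on volume growth and heat kernel estimates [6]. Our bounds use none of these properties. Their starting point is the observation of Cohen et al. [7] that a uniform sample leaves few rows with large leverage. We combine it with an arithmetic bound on how many band-limited vectors those few nodes can support.

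Arithmetic bounds on eigenvalue counts come from $L^2$-invariants. Consider symmetric integer matrices with bounded absolute row sums. A punctured $s$-neighborhood of an algebraic number holds a fraction $O(1/\log(1/s))$ of their eigenvalues [8]–[10], and Grabowski [11] showed that this is nearly optimal at zero. On lattices the same bound holds at every frequency [12]; see [13] for recent work on other infinite graphs.

The closest earlier work is that of Thom [14]. He used discriminants to obtain the modulus $(\log 1/s)^{-1/2}$ for the continuous part of the spectrum, and related atoms to algebraic degrees. Our Lemma 2 adapts these arguments, together with Gelfond's comparison of consecutive approximants [15]. These works do not treat sampling. Our lower bound also needs a converse to Thom's estimate, at a prescribed frequency and at every scale, which we prove in Theorem 4.

The constructions borrow several tools. Theorem 2 uses the link between orthogonal polynomials and random walks [16]; compare the realization of totally real algebraic integers by trees [17]. Theorem 4 uses the fact that a matrix can be applied to many vectors at almost linear cost per vector [18]. Our proof of this fact draws on [19], [20]. We also use baby-step giant-step evaluation [21], linear combinations of unitaries [22], the Feynman–Kitaev clock [23], and two-fold lifts [24].

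## III. Graph Signal Model

### A. Graphs and Kernels

Let $G$ be an undirected graph without loops on $N$ nodes, with weight matrix $W$, degree matrix $\Gamma$ and normalized Laplacian $L=I-\Gamma^{-1/2}W\Gamma^{-1/2}$. We write $\mathcal G_d$ for the class of finite graphs with nonnegative integer weights and all weighted degrees in $[1,d]$. Since $L$ is unchanged when $W$ is rescaled, this covers sparse graphs with weights stored in fixed-point precision. Several graphs can be treated together as a disjoint union.

As in [1], the dictionary is

$$D=[\,g_1(L)\ \cdots\ g_J(L)\,],\qquad g_j(\lambda)=\exp\big(-(\lambda-\mu_j)^2/s_j^2\big).$$

The centers $\mu_j\in[0,2]$ are fixed and distinct. We take the kernels as known, so that the errors below are those of a perfectly learnt model.

### B. Signals and Observations

The signal is $f=Dx$, where $x$ has independent Laplace entries, normalized to unit variance. Its covariance is $\Sigma=\sum_j g_j(L)^2$. We observe $f$ in white Gaussian noise of variance $\sigma^2>0$ on a set $S$. Each node belongs to $S$ independently with probability $p=1-q\in(0,1)$. We put

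$$\epsilon=\max(\sigma,s_1,\dots,s_J),\qquad \ell=\log(1/\epsilon).$$

For a node set $U$, we write $\mathbb R^U$ for the vectors supported in $U$ and $I_U$ for the projector onto them.

## IV. Problem Formulation

### A. Interpolation Error

The best linear estimator of $f$ has error covariance $P_S=(\Sigma^{-1}+\sigma^{-2}I_S)^{-1}$. We study

$$\mathrm{Err}=E[\operatorname{tr}P_S],\qquad \mathrm{NMSE}=\mathrm{Err}/\operatorname{tr}\Sigma .$$

Nonlinear estimators gain at most a factor of two. Indeed, the Laplace prior has Fisher information $2I$. By the van Trees inequality [25], the error matrix of any estimator is therefore at least

$$D(2I+\sigma^{-2}D^TI_SD)^{-1}D^T\succeq \tfrac12P_S. \tag{1}$$

If the band lies in a spectral gap, the signal comes from the tails of the kernels and drowns in the noise. To exclude this, we compare $\operatorname{tr}\Sigma$ with a soft count of the eigenvalues near the bands,

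$$\mathcal N=\sum_{j=1}^J\sum_{i=1}^N\frac1{1+(\lambda_i-\mu_j)^2/s_j^2}\ \ge\ \operatorname{tr}\Sigma .$$

The condition $\mathcal N\le A\operatorname{tr}\Sigma$ involves only eigenvalues, and it is mild. For one kernel, $\int\mathcal N\,d\mu=\sqrt{2\pi}\int\operatorname{tr}\Sigma\,d\mu$. So on any graph, a center drawn with density proportional to $\operatorname{tr}\Sigma$ violates it with probability at most $\sqrt{2\pi}/A$.

For one kernel, we define the *error floor*

$$\mathcal F(\mu)=\sup_{d,A}\ \limsup_{\epsilon\to0}\ \sup\{\mathrm{NMSE}: G\in\mathcal G_d,\ \mathcal N\le A\operatorname{tr}\Sigma\},$$

where an empty supremum is zero. The graph may depend on $\epsilon$.

### B. Center Frequencies

The *conjugates* of an algebraic number $\mu$ are the roots of its minimal polynomial over $\mathbb Q$, and $\deg\mu$ is their number. Let $\mathcal A$ be the set of algebraic numbers whose conjugates all lie in $[0,2]$.

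The *size* of a nonzero integer polynomial $F$ is $\operatorname{sz}F=\deg F+\log_2\|F\|_1$, where $\|F\|_1$ is the sum of the absolute values of its coefficients. Size is subadditive under products. We call $\mu$ *typical* if for every $a>2$ there is a $C$ such that

$$|F(\mu)|\ge 2^{-C(\operatorname{sz}F)^a}\quad\text{for all nonzero integer polynomials }F. \tag{2}$$

Typical numbers are transcendental. Almost every real number satisfies (2), even with $a=2$ [26]. Feldman's transcendence measure shows that $\pi$, and hence $\pi/2$, is typical [27].

## V. Theoretical Analysis

Let $\chi(\lambda)=\prod_j(\lambda-\mu_j)$, and define

$$k=\dim\ker\chi(L),\qquad h(U)=\dim\big(\ker\chi(L)\cap\mathbb R^U\big),\qquad H=E[h(S^c)].$$

Thus $H$ is the expected number of independent signals that lie exactly at the center frequencies and vanish on all observed nodes.

Let $\kappa$ be the minimum of $(\deg\mu_j)/m_j$ over the algebraic centers, where $m_j$ counts the centers conjugate to $\mu_j$, including itself. If no center is algebraic, put $\kappa=\infty$.

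**Theorem 1.** *Fix $d$, $p$ and the centers. Assume that all centers, with at most one exception, are algebraic or typical. There is a function $\delta(\epsilon)$, tending to zero with $\epsilon$, such that every $G\in\mathcal G_d$ satisfies*

$$H\le\mathrm{Err}\le H+\delta(\epsilon)\,\mathcal N\qquad\text{and}\qquad H\le q^{\kappa}k .$$

The proof is in Appendix A. The remainder is small relative to the number of eigenvalues near the bands, however small a part of the spectrum they form. For one kernel there is no restriction on the center, which lets us describe the floor at every frequency.

**Theorem 2.** *Let $\mu\in[0,2]$. If $\mu\notin\mathcal A$, then $\mathcal F(\mu)=0$. If $\mu\in\mathcal A$, then $\mathcal F(\mu)$ is the supremum of $H/k$ over the integer-weighted graphs with eigenvalue $\mu$, and*

$$q^{2\deg\mu}\le\mathcal F(\mu)\le q^{\deg\mu}.$$

*The upper bound is an equality whenever $2-\mu$ is a conjugate of $\mu$.*

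The proof is in Appendix B. In terms of the error floor, an eigenspace of algebraic degree $n$ tolerates missing nodes at least as well as storing each coefficient $n$ times. For fixed $d$, only finitely many numbers of each degree occur as eigenvalues (Appendix F). Hence only finitely many centers have a floor above a given positive level on $\mathcal G_d$.

At typical centers there is no floor, and the sampling rate may decrease with the bandwidth.

**Theorem 3.** *Fix $d$, typical centers and $0<\gamma<1/2$. If $\epsilon$ is small enough and $p\ge\ell^{-1/2+\gamma}$, then every $G\in\mathcal G_d$ satisfies*

$$\mathrm{Err}\le\exp(-\ell^{\gamma/2})\,\mathcal N .$$

The proof is in Appendix C. This rate is far above the rate of order $s$ that the cycle suggests. The next result shows that it is needed.

**Theorem 4.** *Let $\mu\in(0,2)$ be typical. There is a $d(\mu)$ such that, for every small $s$, some connected unweighted graph in $\mathcal G_{d(\mu)}$ has at least*

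$$N(\log 1/s)^{-1/2-o(1)}$$

*eigenvalues in $[\mu-s,\mu+s]$.*

The proof is in Appendix D. Together, the last two theorems locate the critical rate.

**Corollary 1.** *Let $J=1$, let $\mu\in(0,2)$ be typical, and let $\sigma=s\to0$. Fix $d\ge d(\mu)$ and $0<\gamma<1/2$, and consider the graphs in $\mathcal G_d$ with $\mathcal N\le\ell\operatorname{tr}\Sigma$.*

1. *If $p\ge\ell^{-1/2+\gamma}$, then $\mathrm{NMSE}\to0$ uniformly over these graphs.*
2. *For each small $s$, on one of these graphs every set of at most $N\ell^{-1/2-\gamma}$ nodes leaves a normalized error of at least $1-o(1)$ for linear estimators, and at least $1/2-o(1)$ for all estimators.*

The first part is immediate from Theorem 3. For the second, the graph of Theorem 4 has $\operatorname{tr}\Sigma\ge N\ell^{-1/2-o(1)}$ and $\mathcal N\le N$, so it belongs to the class. The matrix $\Sigma-P_S$ has rank at most $|S|$ and norm at most one. Hence $\operatorname{tr}P_S\ge\operatorname{tr}\Sigma-|S|$, and (1) covers nonlinear estimators.

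**Remark 1.** By (1), the lower bounds apply, up to a factor of two, to the sparse coding algorithm of [1]. The upper bounds hold for the best linear estimator, and hence for the posterior mean. We do not claim them for that algorithm.

## VI. Examples

*1. Exact floors.* Theorem 2 gives the following values.

| Center $\mu$ | $\deg\mu$ | $\mathcal F(\mu)$ |
|---|---|---|
| $1$ | $1$ | $q$ |
| $0$ or $2$ | $1$ | $q^2$ |
| $1\pm1/\sqrt2$ | $2$ | $q^2$ |
| $1-\cos(\pi/2^{r+1})$ | $2^r$ | $q^{2^r}$ |
| $\sqrt2$ | $2$ | $0$ |
| $\pi/2$ | transcendental | $0$ |

For the second row, each connected component contributes at most one dimension to the eigenspace, spanned by a vector that vanishes nowhere on it. The worst case is thus a single edge. In particular, both bounds of Theorem 2 are attained. Eigenvalues of small degree are known to produce spikes in the spectra of real networks [28].

*2. Conjugate centers interfere.* Attach $m$ paths of two edges to a common node. The eigenvalues $1\pm1/\sqrt2$ each have multiplicity $m-1$. With a kernel at each of them, $k=N-3$ and $h(U)\ge|U|-3$, so $H/k\to q$ as $m\to\infty$. This is the error of leaving the missing entries at zero. If the upper center moves to $1+1/\sqrt3$, then $\kappa=2$ and $H/k\le q^2$ on every graph in $\mathcal G_d$.

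*3. Arbitrary real weights.* The four-cycle with alternating weights $\mu/2$ and $1-\mu/2$ has eigenvalue $\mu$ and $\mathrm{NMSE}\ge q^4$. So some restriction on the weights is necessary for the floor to vanish.

## VII. Conclusion

On bounded-degree graphs with integer weights, a narrow band makes interpolation possible at all but a countable set of center frequencies. At those frequencies the error floor is exponentially small in the algebraic degree. At almost every frequency the critical sampling rate is $(\log1/s)^{-1/2+o(1)}$, and uniform sampling attains it. These are worst-case statements, and the graphs of Theorem 4 are very large. The critical rate for graphs of size polynomial in $1/s$, and for geometric graphs, remains open.

## Appendix A: Proof of Theorem 1

We begin with two lemmas, proved in Appendices E and F. Put $\Phi_\tau(P)=\operatorname{tr}P(P+\tau I)^{-1}$. Let $\omega(\eta)$ be the least number such that, for every $G\in\mathcal G_d$ and every $U$, the restriction of $\chi(L)$ to $\mathbb R^U$ has at most $\omega(\eta)|U|$ singular values in $(0,\eta]$.

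**Lemma 1.** *Let $0\prec P\preceq\Sigma$, $\tau\ge\epsilon^2$ and $0<\eta<1$. Let $S'$ contain each node independently with probability $p'$. Put $P'=(P^{-1}+\tau^{-1}I_{S'})^{-1}$ and $U=\{v:P'_{vv}>\tau\}$. Then, with $c_J=3J4^J$,*

$$E\,\Phi_{\tau/\eta^3}(P')\le E\,h(U)+\frac2{p'}\big(\omega(\eta)+c_J\eta\big)\Phi_\tau(P).$$

**Lemma 2.** *If every center is algebraic or typical, then $\omega(\eta)\le(\log1/\eta)^{-1/2+o(1)}$ as $\eta\to0$. If exactly one center is neither, the same bound holds along a sequence $\eta\to0$.*

*Lower bound.* Let $z\in\ker\chi(L)$ be a unit vector vanishing on $S$. Then $z^TP_S^{-1}z=z^T\Sigma^{-1}z\le1$, so $z^TP_Sz\ge1$ by Cauchy–Schwarz. Summing over an orthonormal basis of such vectors gives $\operatorname{tr}P_S\ge h(S^c)$.

*Upper bound.* Choose an integer $T\ge1$ and $\eta\le1/2$, and put

$$\tau_i=\eta^{3(T+1-i)}\quad(0\le i\le T),\qquad \rho=\frac{2T}p\big(\omega(\eta)+c_J\eta\big).$$

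Suppose that $2\epsilon^2\le\tau_0$ and $\rho\le1/2$. Write $S$ as the union of independent samples $S_1,\dots,S_T$, each of rate $1-q^{1/T}\ge p/T$. Define

$$P_0=\Sigma,\qquad P_i=(P_{i-1}^{-1}+\tau_{i-1}^{-1}I_{S_i})^{-1}.$$

Since $\sum_i\tau_i^{-1}\le2/\tau_0\le\sigma^{-2}$, we have $P_S\preceq P_T$.

Let $\phi_i=E\,\Phi_{\tau_i}(P_i)$. Lemma 1, applied conditionally on the earlier rounds, gives $\phi_i\le k+\rho\phi_{i-1}$. Every $v\in S$ has $(P_T)_{vv}\le\tau_{T-1}$. So in the last round $U\subseteq S^c$, and $\phi_T\le H+\rho\phi_{T-1}$.

For $u\ge0$ we have $(1+u)\min(1,e^{-2u}/\tau_0)\le1+\log(1/\tau_0)$. Hence $\phi_0\le(1+\log(1/\tau_0))\mathcal N$. Let $b=\sup_\lambda\sum_jg_j(\lambda)^2$. As $\operatorname{tr}P_T\le(b+\tau_T)\Phi_{\tau_T}(P_T)$, we obtain

$$\mathrm{Err}\le(b+\eta^3)\Big[H+2\rho k+\rho^T\big(1+\log(1/\tau_0)\big)\mathcal N\Big]. \tag{3}$$

Take $T=3$. By Lemma 2, we can fix $\eta$ so that $\eta$, $\rho$ and $\rho^3\log(1/\tau_0)$ are as small as we wish. Now let $\epsilon\to0$. Then $b\to1$, because the centers are distinct. Since $H\le k\le\mathcal N$, the upper bound follows from (3).

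*The bound on $H$.* Assume $k>0$. The matrix $L$ is similar to the rational matrix $I-\Gamma^{-1}W$ by a diagonal scaling, which preserves supports. In particular, all conjugates of an eigenvalue are eigenvalues.

Discard the centers that are not eigenvalues. Let $\alpha$ range over the automorphisms of the Galois closure of the remaining centers, and let $\Pi_\alpha$ be the orthogonal projector onto $\ker\prod_j(L-\alpha(\mu_j)I)$. Field automorphisms preserve ranks, so the range of $\Pi_\alpha$ meets $\mathbb R^U$ in dimension $h(U)$. Hence $h(U)\le\operatorname{tr}(I_U\Pi_\alpha)$.

The average of the $\Pi_\alpha$ acts as $m_j/\deg\mu_j$ on the eigenspace of each conjugate of $\mu_j$, and as zero elsewhere. Averaging gives

$$\kappa\,h(U)\le|U|. \tag{4}$$

Let $U'$ be the union of the supports of the vectors in $\ker\chi(L)\cap\mathbb R^U$. Then $h(U')=h(U)$. Moreover, $h(U)-h(U\setminus v)$ is one for $v\in U'$ and zero otherwise. Differentiating the product measure of $U=S^c$, and applying (4) to $U'$, gives

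$$q\frac{dH}{dq}=E\sum_{v\in U}\big(h(U)-h(U\setminus v)\big)=E|U'|\ge\kappa H.$$

Thus $H/q^\kappa$ is nondecreasing in $q$. At $q=1$ it equals $k$. ∎

## Appendix B: Proof of Theorem 2

Since $\operatorname{tr}\Sigma\ge k$, Theorem 1 gives $\mathcal F(\mu)\le\sup H/k$. Conversely, on a fixed graph with $k>0$, both $\mathcal N$ and $\operatorname{tr}\Sigma$ tend to $k$ as $\epsilon\to0$. Hence $\mathcal F(\mu)=\sup H/k$. All eigenvalues lie in $\mathcal A$, so $\mathcal F$ vanishes off $\mathcal A$. On $\mathcal A$, Theorem 1 gives $\mathcal F(\mu)\le q^{\deg\mu}$.

For the lower bound, a single edge handles $\mu\in\{0,2\}$. Otherwise put $\theta=1-\mu$. Let $\Theta\subset(-1,1)$ consist of the conjugates of $\theta$ and their negatives, and let $n=|\Theta|$. Then $n\le2\deg\mu$, and $n=\deg\mu$ if $2-\mu$ is conjugate to $\mu$. It suffices to show that $\mathcal F(\mu)\ge q^n$.

The uniform measure on $\Theta$ is symmetric and has rational moments. Let $\pi_0,\dots,\pi_{n-1}$ be its monic orthogonal polynomials, and put $\pi_n(x)=\prod_{\theta'\in\Theta}(x-\theta')$. Then $\pi_1=x$, and

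$$\pi_{i+1}=x\pi_i-b_i\pi_{i-1}\qquad(1\le i<n)$$

with positive rational $b_i$. All their zeros lie in $(-1,1)$, so $\pi_i(1)>0$.

Put $z_i=\pi_i(\theta)/\pi_i(1)$ and $u_i=\pi_{i+1}(1)/\pi_i(1)$. Then $u_0=1$, the other $u_i$ are rationals in $(0,1)$, and

$$\theta z_i=u_iz_{i+1}+(1-u_i)z_{i-1}\quad(0\le i<n),\qquad z_0=1,\quad z_n=0. \tag{5}$$

Give the edges $(i,i+1)$ of the path $0,\dots,n$ positive integer weights $w_i$ with $w_i/(w_{i-1}+w_i)=u_i$ for $1\le i<n$. Glue $m\ge2$ copies of the path at node $n$.

By (5), a solution of $\Gamma^{-1}Wy=\theta y$ is a multiple of $z$ on each copy. The equation at the glued node says that the multipliers sum to zero. Hence $k=m-1$. Also, $h(S^c)$ is at least the number of copies whose $n$ private nodes are all missing, minus one. Therefore $H/k\ge(mq^n-1)/(m-1)$, which tends to $q^n$. ∎

## Appendix C: Proof of Theorem 3

Here $H=k=0$. In (3), take $T=\lceil\ell^{\gamma/2}\rceil$ and define $\eta$ by $\tau_0=2\epsilon^2$. Then $\log(1/\eta)=\ell^{1-\gamma/2+o(1)}$. Lemma 2 gives

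$$\rho\le\ell^{\gamma/2}\,\ell^{1/2-\gamma}\,\ell^{-1/2+\gamma/4+o(1)}=\ell^{-\gamma/4+o(1)}.$$

Hence $\mathrm{Err}\le(J+1)(1+2\ell)\rho^T\mathcal N\le e^{-T}\mathcal N$ for small $\epsilon$. ∎

## Appendix D: Proof of Theorem 4

We tune an eigenvalue to about $R^2$ binary digits, using a polynomial with $R$ coefficients of $R$ digits each. Many copies of the eigenvector share the same circuit, so that each copy costs only about $R$ nodes.

The following lemmas are proved in Appendices G, H and I. Notation in these appendices and in the present one is local.

**Lemma 3.** *There are absolute constants $C_1,c_1>0$ with the following property. Let $|\xi|\le16$, $K\ge1$ and $R\ge C_1K$. Suppose that $|F(\xi)|\ge2^{-K(\operatorname{sz}F)^2}$ for all nonzero integer polynomials $F$ of size at most $R$. Then every $y\in[-1,1]$ is within $2^{-c_1R^2/K}$ of $F(\xi)$ for some integer polynomial $F$ that is zero or has size at most $R-1$.*

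**Lemma 4.** *Let $n$ be a power of two, and put $r=n(\log_2n+4)$ and $c=2n(5n)^{\log_2n}$. Let $Z$ be a symmetric integer $n\times n$ matrix with zero diagonal and entries bounded by $2n$ in absolute value. Then $cI+Z=X^TX$ for an integer $r\times n$ matrix $X$.*

**Lemma 5.** *There are integers $m$, $t=n^{o(1)}$ and $w=n^{1+o(1)}m$, and a number $\beta\ge4^{-t}$, all depending only on $n$, with the following property. For each $X$ from Lemma 4, there are orthogonal $w\times w$ matrices $V_1,\dots,V_t$ such that:*

- *each $8V_i$ is an integer matrix with absolute row and column sums at most $64$;*
- *the product $V_t\cdots V_1$ has an $nm\times m$ submatrix $Q$ satisfying*

$$Q^T(A\otimes I_m)Q=\beta^2\operatorname{tr}(AX^TX)\,I_m\quad\text{for every symmetric }A. \tag{6}$$

Fix an integer $d'$ with $d'\min(\mu,2-\mu)>150$. Write $d'(1-\mu)=c_0+\theta$ with $c_0\in\mathbb Z$ and $\theta\in[20,21)$. Then $|c_0|+128<d'$. Let $R$ be a large power of two, and put $n=16R$.

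In Steps 1–4 we construct a symmetric integer matrix $M$ with absolute row sums at most $128$. A fraction $R^{-1-o(1)}$ of its eigenvalues will lie within $2^{-R^{2-o(1)}}$ of $\theta$.

*Step 1: The evaluation point.* Let $T$ be the adjacency matrix of the path $0,\dots,t$ with all weights $8$. Let $a_0$ and $a_1$ be the $(0,0)$ and $(t,0)$ entries of $(\theta I-T)^{-1}$. Both lie in $(0,1/4]$, and $a_1=8^t/\det(\theta I-T)\ge e^{-O(t)}$. Put

$$x=\theta-a_0,\qquad\xi=(x/5)^2-2\in[0,16].$$

By Cramer's rule, $\xi=P_1(\mu)/P_2(\mu)$, where $P_1,P_2$ are integer polynomials of size $O(t)$ with nonconstant ratio. For a nonzero integer polynomial $F$, the polynomial $P_2^{\deg F}F(P_1/P_2)$ is nonzero and has size $O(t\operatorname{sz}F)$. So (2) gives

$$\log_2(1/|F(\xi)|)=O\big((t\operatorname{sz}F)^a\big)\quad\text{for each }a>2.$$

Since $t=R^{o(1)}$, the hypothesis of Lemma 3 holds with $K=R^{o(1)}$.

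*Step 2: Polynomials as traces.* Let $\Omega$ be the plane rotation by the angle $\alpha$ with $\cos\alpha=3/5$ and $\sin\alpha=4/5$. Label a cycle of length $8R$ by the integers $-4R<u\le4R$. Let $B$ be the symmetric integer $n\times n$ matrix whose $2\times2$ block $(u,v)$ is $5\Omega^{|u|-|v|}$ for neighbors $u,v$, and zero otherwise. Put $A=(xI-B)^{-1}$, so that $0\prec A\preceq I$.

Write $x/5=\zeta+\zeta^{-1}$ with $\zeta>1$. Conjugation by $\operatorname{diag}(\Omega^{|u|})$ reduces $B$ to two copies of an ordinary cycle with weights $5$. The resolvent of that cycle shows that, for $u,v$ at distance $e$, the block $(u,v)$ of $A$ is

$$\nu\,(\zeta^{4R-e}+\zeta^{e-4R})\,\Omega^{|u|-|v|},\qquad \nu=\frac1{5(\zeta-\zeta^{-1})(\zeta^{4R}-\zeta^{-4R})}.$$

For $0\le i,j<R$, take $u=2R-j+i$ and $v=-(2R-j-i)$. These pairs are distinct, and $u>0>v$. The upper left entry of the corresponding block is

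$$\nu\,(\zeta^{2j}+\zeta^{-2j})\cos2i\alpha. \tag{7}$$

Let $F$ be an integer polynomial of size at most $R-1$, or zero. Since $\xi=\zeta^2+\zeta^{-2}$, we can write

$$2F(\xi)=\sum_{j<R}f_j(\zeta^{2j}+\zeta^{-2j})$$

with integers $|f_j|\le2^R\le25^{R-1}$.

All positive powers of $3+4\sqrt{-1}$ are congruent modulo $5$. Hence $25^i\cos2i\alpha$ is an integer prime to $5$. We can therefore clear denominators one at a time, choosing digits $z_{ij}\in\{0,\dots,24\}$ for $i=R-1,\dots,1$, to obtain

$$25^{1-R}f_j=\sum_{i<R}z_{ij}\cos2i\alpha,\qquad z_{0j}\in\mathbb Z,\quad|z_{0j}|\le25R.$$

Place $z_{ij}$ at the position of (7) and at its transpose. This defines a matrix $Z$ as in Lemma 4, with

$$\operatorname{tr}(AZ)=4\nu\,25^{1-R}F(\xi). \tag{8}$$

Let $X$, $V_i$ and $Q$ be given by Lemmas 4 and 5. Applying (6) to the identity matrix gives $\beta^2nc=\|Q\|^2\le1$.

*Step 3: The matrix.* We describe $M$ as a graph with signed weights and diagonal entries. It has four parts.

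- There are $t+1$ *layers* of $w$ nodes each. The block from layer $i-1$ to layer $i$ is $8V_i$.
- There are $m$ *ports*, each with diagonal entry $v_0$. They are matched, with weight one, to the nodes of layer $0$ that index the columns of $Q$.
- There are $nm$ *cycle nodes* carrying $B\otimes I_m$. They are matched, with weight one, to the nodes of layer $t$ that index the rows of $Q$.
- Each port has a pendant *path* of $l$ nodes, with all weights $4$ and diagonal entries $v_1,\dots,v_l$.

The integers $v_i\in[0,21]$ and $l=O(R)$ are chosen in Step 4. The absolute row sums are at most $128$, and the order of $M$ is $mR^{1+o(1)}$.

We compute the Schur complement of $\theta I-M$ on the ports. Conjugation by $\operatorname{diag}(I,V_1,V_2V_1,\dots)$ turns the layers into $T\otimes I_w$. Their resolvent at $\theta$ thus has blocks $a_0I$ at $(0,0)$ and $(t,t)$, and $a_1V_t\cdots V_1$ at $(t,0)$. Eliminating the layers and the paths leaves

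$$\begin{pmatrix}(x-v_0-\varrho)I_m&-a_1Q^T\\-a_1Q&(xI-B)\otimes I_m\end{pmatrix},$$

where $\varrho=\psi_1\circ\dots\circ\psi_l(0)$ and $\psi_i(y)=16/(\theta-v_i-y)$. By (6) and (8), eliminating the cycle nodes then leaves $\delta I_m$, where

$$\delta=x-v_0-a_1^2\beta^2c\operatorname{tr}A-\varrho-\lambda F(\xi),\qquad\lambda=4\nu\,25^{1-R}a_1^2\beta^2. \tag{9}$$

Here $e^{-O(R)}\le\lambda\le1$ and $0\le a_1^2\beta^2c\operatorname{tr}A\le1$. The numbers $x,\xi,\lambda,a_1,\beta,c$ and the matrix $A$ do not depend on $F$.

*Step 4: Tuning.* Choose the integer $v_0$ so that

$$b_1=x-v_0-a_1^2\beta^2c\operatorname{tr}A\in[1,2).$$

Given $b_i\in[1,2)$, choose the integer $v_i$ so that $b_{i+1}=\theta-v_i-16/b_i\in[1,2)$. Then $9<\theta-v_i<18$. The path blocks are therefore strictly diagonally dominant, which justifies their elimination.

The map $\psi_i$ sends $b_{i+1}$ to $b_i$. It sends $[0,b_{i+1}]$ into $[0,b_i]$ with Lipschitz constant at most $16/49$. Hence $|b_1-\varrho|\le2(16/49)^l\le\lambda$ for some $l=O(R)$.

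Finally, choose $F$ by Lemma 3 with $y=(b_1-\varrho)/\lambda$. Then (9) gives $|\delta|\le2^{-R^{2-o(1)}}$.

Each vector $z_0$ on the ports extends linearly to a vector $z$ with $\|(\theta I-M)z\|=|\delta|\|z_0\|\le|\delta|\|z\|$. By the min–max principle, $M$ has at least $m$ eigenvalues within $|\delta|$ of $\theta$.

*Step 5: The graph.* The matrix

$$M'=(M+c_0I)\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}$$

has zero diagonal and absolute row sums below $d'$. Its spectrum contains that of $M+c_0I$. For each index $u$ of $M'$, create nodes $u^+,u^-,u^0$, and join them as follows.

- If $M'_{uv}>0$, join $u^\pm$ to $v^\pm$ with weight $M'_{uv}$.
- If $M'_{uv}<0$, join $u^\pm$ to $v^\mp$ with weight $|M'_{uv}|$.
- Join $u^0$ to both $u^+$ and $u^-$ with weight $d'-\sum_v|M'_{uv}|$.

On vectors with $z(u^-)=-z(u^+)$ and $z(u^0)=0$, the normalized Laplacian acts as $I-M'/d'$. So this graph lies in $\mathcal G_{2d'}$ and has at least $m$ eigenvalues within $|\delta|$ of $\mu$.

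To remove the weights, replace each node by $2d'$ copies, and each edge of weight $e$ by an $e$-regular bipartite graph. Degrees are unchanged, and the vectors that are constant on copies carry the old spectrum. The number of nodes is still $mR^{1+o(1)}$. Some connected component has at least the same fraction of its eigenvalues within $|\delta|$ of $\mu$.

Given $s$, a power of two $R=(\log1/s)^{1/2+o(1)}$ ensures $|\delta|\le s$. This proves the theorem with $d(\mu)=2d'$. ∎

## Appendix E: Proof of Lemma 1

We first bound

$$X=\sum_v\min(1,P'_{vv}/\tau)=|U|+\tau^{-1}\sum_{v\notin U}P'_{vv},$$

following the leave-one-out argument of [7]. Let $a_v$ be the value of $P'_{vv}$ computed with $S'\setminus v$ in place of $S'$. It is independent of the event $v\in S'$, and $P'_{vv}\le a_v$. For $v\in S'$, the Sherman–Morrison formula gives $P'_{vv}/\tau=a_v/(a_v+\tau)$.

Since $P'\succeq(P^{-1}+\tau^{-1}I)^{-1}$, we also have

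$$\sum_{v\in S'}P'_{vv}/\tau=N-\operatorname{tr}(P'P^{-1})\le\Phi_\tau(P).$$

Taking expectations yields

$$EX\le2E\sum_v\frac{a_v}{a_v+\tau}\le\frac2{p'}\Phi_\tau(P). \tag{10}$$

Now fix $S'$. Let $Y\subseteq\mathbb R^U$ be spanned by the right singular vectors of $\chi(L)|_{\mathbb R^U}$ with singular values in $[0,\eta]$. Then $\dim Y\le h(U)+\omega(\eta)|U|$. Let $\Pi_Y$ project onto $Y$, and let $\Pi$ project onto $\chi(L)\mathbb R^U$.

For a centered random vector $e$ with covariance $P'$,

$$\|e-\Pi_Ye\|^2\le\|I_{U^c}e\|^2+\eta^{-2}\|\chi(L)I_Ue\|^2,$$

$$\chi(L)I_Ue=\Pi\chi(L)e-\Pi\chi(L)I_{U^c}e.$$

On $[0,2]$ we have $|\chi|\le2^J$ and $\chi^2\sum_jg_j^2\le J4^J\epsilon^2$. As $P'\preceq\Sigma$ and $\operatorname{rank}\Pi\le|U|$, this gives $E\|\Pi\chi(L)e\|^2\le J4^J\tau|U|$. Therefore

$$\operatorname{tr}\big((I-\Pi_Y)P'\big)\le\eta^{-2}\Big(2J4^J\tau|U|+(1+2\cdot4^J)\sum_{v\notin U}P'_{vv}\Big)\le c_J\eta^{-2}\tau X.$$

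Put $\tau'=\tau/\eta^3$. The matrix $P'(P'+\tau'I)^{-1}$ is dominated by both $I$ and $P'/\tau'$. Using the first bound on $Y$ and the second on $Y^\perp$, we get

$$\Phi_{\tau'}(P')\le h(U)+\big(\omega(\eta)+c_J\eta\big)X.$$

The lemma follows from (10). ∎

## Appendix F: Proof of Lemma 2

Constants here may depend on $d$ and the centers. Let $\Delta=d!$, so that $\Delta(I-\Gamma^{-1}W)$ is an integer matrix.

*Algebraic centers.* Let $\chi_a$ be the product of the factors of $\chi$ at algebraic centers. The squared singular values of $\chi_a(L)|_{\mathbb R^U}$ are the eigenvalues of the principal submatrix $Q$ of $\chi_a(I-\Gamma^{-1}W)^2$ on $U$. For a fixed positive integer $b$, the entries of $bQ$ are algebraic integers in a fixed number field. Its absolute row sums are bounded under every embedding of that field.

The product of the nonzero eigenvalues of $bQ$ is, up to sign, a coefficient of its characteristic polynomial. It is thus a nonzero algebraic integer whose conjugates have modulus $e^{O(|U|)}$. Its field norm is a nonzero integer, so the product is at least $e^{-O(|U|)}$.

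If $m$ singular values lie in $(0,\eta]$, the same product is at most $\eta^{2m}e^{O(|U|)}$. Hence

$$m=O\big(|U|/\log(1/\eta)\big). \tag{11}$$

*Transcendental centers.* Let $\mathcal A_d$ consist of those $\alpha\in\mathcal A$ for which $\Delta\alpha$ is an algebraic integer. It has finitely many elements of each degree, since the minimal polynomials of the numbers $\Delta\alpha$ of a given degree have bounded integer coefficients. The spectrum of any principal submatrix of $L$ is a union, with multiplicity, of full conjugacy classes in $\mathcal A_d$.

Let $\mu$ be transcendental. Let $n(\eta)$ be the least degree of an element of $\mathcal A_d$ within $\eta$ of $\mu$, or $\infty$ if there is none. Then $n(\eta)\to\infty$ as $\eta\to0$.

Suppose that a class of $n$ conjugates has $m\ge2$ members within $\eta$ of $\mu$. After scaling by $\Delta$, its discriminant is a nonzero integer, so

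$$1\le(2\Delta)^{n^2}\eta^{m(m-1)}.$$

If instead $m=1$, then $m/n\le1/n(\eta)$. So in any principal submatrix of $L$, the fraction of eigenvalues within $\eta$ of $\mu$ is at most

$$O\big((\log1/\eta)^{-1/2}\big)+1/n(\eta). \tag{12}$$

Suppose that $\mu$ is typical and $n=n(\eta)$ is finite. Take a class of degree $n$ with a member within $\eta$ of $\mu$. The integer polynomial $F(x)=\prod_\alpha(\Delta x-\Delta\alpha)$ over this class has size $O(n)$, and $|F(\mu)|\le\eta e^{O(n)}$. By (2), $n(\eta)\ge(\log1/\eta)^{1/2-o(1)}$.

For any other transcendental $\mu$, either $n(\eta)$ is eventually infinite, or $n(\eta)>n(2\eta)$ for arbitrarily small $\eta$. In the second case, numbers attaining these two degrees are not conjugate and differ by at most $3\eta$. After scaling by $\Delta$, the resultant of their minimal polynomials is a nonzero integer. Hence $1\le3\eta(2\Delta)^{n(\eta)^2}$, and the same bound on $n(\eta)$ holds along a sequence.

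*Combining the centers.* Let $V$ be the set of nodes within distance $J$ of $U$, so that $|V|\le(d+1)^J|U|$. The map $\chi(L)|_{\mathbb R^U}$ is $\chi_a(L)|_{\mathbb R^U}$ followed by the invertible matrices $L_{VV}-\mu_jI$, one for each transcendental center.

Restrict the first factor to the orthogonal complement of its kernel. Each factor then has gain greater than $\eta$ on a subspace whose codimension is bounded by (11), or by $|V|$ times (12). Codimensions add at worst under composition. So the sum of these bounds controls the number of singular values of the product in $(0,\eta^{J+1}]$. Replacing $\eta^{J+1}$ by $\eta$ proves the lemma. ∎

## Appendix G: Proof of Lemma 3

Let $n\ge16$. There are $2^{n^2}$ polynomials of degree less than $n$ with coefficients in $\{0,\dots,2^n-1\}$. Their values at $\xi$ lie in an interval of length $2n2^{5n}$. By the pigeonhole principle, some nonzero difference $F_n$ satisfies

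$$\operatorname{sz}F_n\le3n,\qquad|F_n(\xi)|\le2^{-n^2/2}.$$

If $3n\le R$, the hypothesis also gives $|F_n(\xi)|\ge2^{-9Kn^2}$.

Put $B=9\cdot16^2K$ and $X=\lfloor R^2/(576^2K)\rfloor$. For each integer $1\le Y\le X$, we construct an integer polynomial $E_Y$ with

$$2^{-Y}\le|E_Y(\xi)|\le2^{B-Y},\qquad\operatorname{sz}E_Y\le R/4.$$

Start from $E=1$, and let $u=Y+\log_2|E(\xi)|$. While $u\ge B$, multiply $E$ by $F_n$ with $n=\lfloor\sqrt{u/(9K)}\rfloor$. This adds at most $3n\le\sqrt{u/K}\le R$ to the size. It replaces $u$ by a number between $0$ and $u(1-1/(72K))$. So the process stops, with total size at most

$$\sqrt{X/K}\sum_{i\ge0}\big(1-1/(72K)\big)^{i/2}\le144\sqrt{KX}\le R/4.$$

Now start from $y$, and for $Y=1,\dots,X$ subtract the nearest integer multiple $k_YE_Y(\xi)$ from the current remainder. After step $Y$ the remainder has modulus at most $2^{B-Y}$, so $|k_Y|\le2^{B+2}$.

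The polynomial $F=\sum_Yk_YE_Y$ satisfies $|F(\xi)-y|\le2^{B-X}$. It is zero or has size at most $R/2+B+2+\log_2X$. Both bounds are as required when $C_1$ is large and $c_1$ is small. ∎

## Appendix H: Proof of Lemma 4

We add rows to $X$ in stages, starting with none. Suppose that $Z-X^TX$ is block diagonal, with blocks of equal order and entries bounded by $B$. Initially there is one block, and $B=2n$.

Put $K=\lceil\sqrt B\rceil$. Write the upper right quarter of a block as $KA_1+A_0$, where $A_0,A_1$ are integer matrices with entries bounded by $K$. Append to $X$ the rows

$$\begin{pmatrix}KI&A_1\\I&A_0\end{pmatrix},$$

supported on the columns of that block. Their Gram matrix has the required upper right quarter, and its entries are bounded by $nK^2\le4nB$. Doing this for all blocks adds $n$ rows, halves the order of the blocks, and replaces $B$ by at most $5nB$.

After $\log_2n$ stages, $Z-X^TX$ is diagonal with entries bounded by $c$. So $cI+Z-X^TX$ is diagonal with nonnegative integer entries. Each entry is a sum of four squares, and $4n$ further rows complete $X$. ∎

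## Appendix I: Proof of Lemma 5

*Many products from one convolution.* Let $b$ be the least positive integer with $(2^b-1)^b\ge r$. Put $a=2^b$ and $\mathcal I=\mathbb F_2^b\setminus\{0\}$. Then $b=O(\sqrt{\log n})$ and $|\mathcal I|^b\le8^br$. Pad $X^T$ with zeros to a matrix $Y$ indexed by $\mathcal I^b\times\mathcal I^b$.

Let $\mathbb H_1=(\mathbb F_2^b\times\mathbb F_2^b)^a$. Its elements have $a$ slots, each holding a pair. A *label* $\lambda$ consists of one marked slot and a pair from $\mathcal I\times\mathcal I$ in every other slot. For $i,j\in\mathcal I$, define $\lambda^i\in\mathbb H_1$ by putting $(i,0)$ in the marked slot, and $\lambda_j$ by putting $(0,j)$ there. Both assignments are injective.

Consider the sum $\lambda^i+\lambda'_j$.

- If $\lambda=\lambda'$, it has exactly one nonzero slot, which holds $(i,j)$.
- If the marked slots differ, it is nonzero in both of them.
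- If the marked slots agree and $\lambda\ne\lambda'$, it is nonzero there and in some other slot.

Define a function $\varphi$ on $\mathbb H=\mathbb H_1^b$ as follows. Suppose that, for each $e=1,\dots,b$, the $e$-th component of $g$ has exactly one nonzero slot, holding $(i_e,j_e)\in\mathcal I\times\mathcal I$. Then put $\varphi(g)=Y_{(i_1,\dots,i_b),(j_1,\dots,j_b)}$. Otherwise put $\varphi(g)=0$.

By the three cases above, the convolution matrix $C=(\varphi(g+g'))_{g,g'}$ contains $Y\otimes I_{m_0}$ as a submatrix, where $m_0=(a(a-1)^{2a-2})^b$ is the number of $b$-tuples of labels. Moreover,

$$\frac{|\mathbb H|}{m_0|\mathcal I|^b}=\Big(\frac a{a-1}\Big)^{(2a-1)b}\le e^{3b},\qquad\log_2|\mathbb H|=2ab^2.$$

Thus $|\mathbb H|=n^{1+o(1)}m_0$ and $\log|\mathbb H|=n^{o(1)}$.

*Anticommuting matrices.* Put $m=2^rm_0$. For $1\le l\le r$, define the Jordan–Wigner matrices

$$E_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_{m/2^l}.$$

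They are symmetric signed permutation matrices that square to $I_m$ and anticommute. Stack them into an $rm\times m$ matrix $E$, and put $Q_0=(X^T\otimes I_m)E$. The blocks $q_i=\sum_lX_{li}E_l$ of $Q_0$ are symmetric and satisfy

$$q_iq_j+q_jq_i=2(X^TX)_{ij}I_m.$$

Hence $\beta Q_0$ satisfies (6) for any $\beta$.

*Sparse factors.* Call an integer matrix *sparse* if its absolute row and column sums are at most $4$. If $\mathsf H$ is the Walsh–Hadamard matrix of $\mathbb H$, then

$$|\mathbb H|\,C=\mathsf H\operatorname{diag}(\mathsf H\varphi)\mathsf H.$$

Each operation in $|\mathbb H|Q_0$ has a short factorization into sparse matrices.

- The map $E$ takes $O(\log r)$ factors, by repeated copying followed by a signed permutation.
- The map $\mathsf H$ takes $\log_2|\mathbb H|$ factors, by the fast Hadamard transform.
- The entries of $\mathsf H\varphi$ are integers bounded by $|\mathbb H|c$. Multiplication by them takes $O(\log(|\mathbb H|c))$ steps $(y,z)\mapsto(y,2z+ey)$ with $e\in\{0,\pm1\}$.
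- Selecting coordinates or inserting zeros takes one factor.

Run $2^r$ convolutions in parallel, and pad with zeros and identity factors. Then $|\mathbb H|Q_0$ is a submatrix of a product $K_t\cdots K_1$ of sparse $w_0\times w_0$ matrices. Here $t=n^{o(1)}$ and $w_0=n^{1+o(1)}m$ depend only on $n$.

*Orthogonal factors.* By König's edge-coloring theorem, $K_i$ is a sum of four signed partial permutation matrices. Each of these is the average of two signed permutation matrices, obtained by completing it with opposite signs. Hence $2K_i=P_1+\dots+P_8$ for signed permutation matrices $P_e$.

With $\mathsf H_8$ the Walsh–Hadamard matrix of order eight, the matrix

$$\tfrac18(\mathsf H_8\otimes I)\operatorname{diag}(P_1,\dots,P_8)(\mathsf H_8\otimes I)$$

is orthogonal, and its upper left block is $K_i/4$. Eight times this matrix is an integer matrix with absolute row and column sums at most $64$.

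Let $V_i$ act in this way on $w_0$ common coordinates and $7w_0$ coordinates reserved for $i$, and as the identity elsewhere. Each reserved block is used only once, so the common block of $V_t\cdots V_1$ is $4^{-t}K_t\cdots K_1$. The lemma follows with $w=(1+7t)w_0$ and $\beta=4^{-t}|\mathbb H|$. ∎
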